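# The Price of a Universal Worst-Case Loss Function in Preference Robust Shortfall Risk Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preference robust shortfall risk (PRSR) of Delage, Guo and Xu is the largest utility-based shortfall risk over an ambiguity set of convex loss functions. They showed that it need not be the shortfall risk of any single loss function. We determine how large this failure can be for losses of range at most $R$. For every ambiguity set we give an explicit convex loss function, depending on $R$ and possibly extended-valued, whose shortfall risk lies between PRSR and PRSR $+\,R/4$. The constant $1/4$ is optimal. It cannot be lowered when the ambiguity set comes from one certainty equivalent of a three-outcome lottery, even if the surrogate is any risk measure that is quasi-concave under mixing. We also show that, in general, no conservative loss function achieves a nontrivial bound at all scales at once. If the maximum of $M\ge2$ shortfall risks is allowed, the optimal worst-case error is of order $R/\log M$. For ambiguity sets built from $K$ certainty equivalents it is $Rk^{-1}M^{-\Theta(1/k)}$ up to constant factors, where $k=\min\{K,\lfloor\log_2 2M\rfloor\}$.

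**Key words.** Utility-based shortfall risk measure, preference robust optimization, worst-case loss function, elicitability, lower bound.

## 1 Introduction

A capital requirement is only as reliable as the risk attitude from which it is computed. Let $X$ be a bounded random loss and $l$ a convex non-decreasing loss function with $l(0)=0$. The utility-based shortfall risk (SR) of Föllmer and Schied [9] is
$$
\mathrm{SR}_l(X):=\inf\{t:\mathbb E[l(X-t)]\le 0\}. \tag{1.1}
$$
It is defined by a single expectation constraint. For real-valued $l$ it is elicitable, so competing forecasts of it can be ranked by a score [2].

In applications $l$ is only partly known. Building on Armbruster and Delage [1] and Delage and Li [7], Delage, Guo and Xu [5] collect the plausible loss functions in a set $L$ and use
$$
\text{(PRSR)}\qquad \mathrm{SR}_L(X):=\sup_{l\in L}\mathrm{SR}_l(X). \tag{1.2}
$$
When $L$ is described by certainty equivalents and all distributions are finite, they evaluate (1.2) by linear programming. They also ask whether one *universal worst-case loss function* $\hat l$ satisfies $\mathrm{SR}_L=\mathrm{SR}_{\hat l}$. It would preserve elicitability, and it would let one settle the ambiguity before seeing the decision problem. Such a function exists when all measures in the set are coherent [5, Proposition 3.2], but a counterexample excludes it in general [5, Proposition 2.2]. The counterexample leaves open whether the discrepancy is negligible or as large as the losses themselves.

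In this paper we answer that question for losses of range at most $R$.

1. The possibly extended-valued function $\hat l(x)=\sup_{l\in L}l(x)/|l(-R/4)|$ satisfies $\mathrm{SR}_L\le \mathrm{SR}_{\hat l}\le \mathrm{SR}_L+R/4$ (Theorem 3.1).
2. The constant $1/4$ is optimal, already for one certainty equivalent. The lower bound covers every surrogate that is quasi-concave under mixing, including every mixture-continuous elicitable one (Theorem 4.1).
3. The dependence of $\hat l$ on $R$ cannot be removed (Proposition 4.1).
4. With $M\ge 2$ loss functions the optimal worst-case error has order $R/\log M$. For $K$ certainty equivalents we determine the rate up to constants in the exponent (Theorem 5.1).

The closest earlier results are qualitative. Besides [5], Weber [15] and Delbaen et al. [8] characterize the law-invariant convex risk measures that are exactly shortfall risks. The latter paper introduces the extended-valued loss functions used below. The model of [5] has since been extended to cumulative prospect theory, with work on computation and elicitation [16, 17]. We know of no earlier estimate of the distance from PRSR to one or several shortfall risks.

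Our lower bounds exploit the fact that a worst case over preferences can strictly favour randomization. This phenomenon is familiar from cautious expected utility [4] and from distributionally robust optimization [6]. Other borrowed ideas are credited where they are used.

The paper proceeds as follows. Section 2 defines the approximation problem. Section 3 constructs $\hat l$, Section 4 proves the lower bounds, and Section 5 treats $M$ loss functions. Section 6 concludes, and two auxiliary lemmas are proved in the appendix.

## 2 Preference robust shortfall risk and its surrogates

All random variables are bounded and defined on a standard atomless probability space. They represent losses, so our $X$ is $-Z$ in the notation of [5]. We write $\mathcal X_R$ for the set of $X$ with $\operatorname{esssup}X-\operatorname{essinf}X\le R$.

**Definition 2.1** *Let $\mathcal L$ be the set of convex non-decreasing $l:\mathbb R\to\mathbb R$ with $l(0)=0$ that are strictly increasing on $[z_0,\infty)$ for some $z_0<0$. Let $\bar{\mathcal L}\supset\mathcal L$ be the set of convex, non-decreasing, lower semicontinuous $l:\mathbb R\to(-\infty,\infty]$ with $l(0)=0$ and $l>0$ on $(0,\infty)$. An ambiguity set is a non-empty subset of $\mathcal L$.*

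For $l\in\bar{\mathcal L}$, Jensen's inequality and monotone convergence give
$$
\mathbb E[X]\le \mathrm{SR}_l(X)\le\operatorname{esssup}X,\qquad \mathrm{SR}_l(X)\le t\iff \mathbb E[l(X-t)]\le0. \tag{2.1}
$$
Hence $\mathrm{SR}_L(X)\le t$ if and only if $\mathbb E[l(X-t)]\le0$ for all $l\in L$. Multiplying $l$ by a positive constant does not change $\mathrm{SR}_l$.

**Definition 2.2** *A $K$-answer set is an ambiguity set of the form*
$$
L=\{l\in\mathcal L:\ \mathbb E[l(W_i-w_i^+)]\le 0\le \mathbb E[l(W_i-w_i^-)],\ i=1,\dots,K\}.
$$
*Answer $i$ is exact if $w_i^-=w_i^+$.*

These are the sets $L_{ce}$ of [5, Proposition 3.1]. The $i$-th constraint places the certainty equivalent of the lottery $W_i$ in $[w_i^-,w_i^+]$. Repeating an answer shows that a $K$-answer set is also a $(K+1)$-answer set.

We measure the error of a surrogate $\rho$ by
$$
D_R(\rho,L):=\sup_{X\in\mathcal X_R}\big(\rho(X)-\mathrm{SR}_L(X)\big)-\inf_{X\in\mathcal X_R}\big(\rho(X)-\mathrm{SR}_L(X)\big).
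$$
This quantity controls both decisions and values. If all feasible decisions have losses in $\mathcal X_R$, a minimizer of $\rho$ is $D_R$-optimal for $\mathrm{SR}_L$. Also $\sup_{\mathcal X_R}|\rho-\mathrm{SR}_L|\ge D_R/2$.

Define
$$
\mathcal E_K(M):=\sup_{L}\ \inf_{l_1,\dots,l_M\in\bar{\mathcal L}}\ \frac1R\,D_R\Big(\max_{m\le M}\mathrm{SR}_{l_m},\,L\Big),
$$
where $L$ ranges over $K$-answer sets, or over all ambiguity sets if $K=\infty$. Changing the monetary unit shows that $\mathcal E_K(M)$ does not depend on $R$.

Our lower bounds apply to a wider class of surrogates.

**Definition 2.3** *A real-valued law-invariant functional $\rho$ is mixture quasi-concave if $\rho(X)\ge\min_i\rho(Y_i)$ whenever the law of $X$ is a convex combination of the laws of $Y_1,\dots,Y_m$.*

Every $\mathrm{SR}_l$ has this property. Indeed, if $\mathbb E[l(Y_i-t)]>0$ for all $i$, then $\mathbb E[l(X-t)]>0$. The same holds for value at risk. It also holds for conditional value at risk and spectral risk measures, which are concave in the distribution.

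Finally, an elicitable functional has convex level sets (see [2]). If it is continuous along mixtures, it is therefore monotone along them, and so it is mixture quasi-concave.

## 3 A universal worst-case loss function

We first show that, after a shift, a whole family of convex functions has a common integrable majorant. The use of the Cauchy–Schwarz inequality below is the one familiar from weighted Hardy inequalities (see [13]).

**Lemma 3.1** *Let $\bar x:=\operatorname{esssup}X>0$ and*
$$
\psi(x):=\int_0^{x^+}\frac{dv}{P(X>v)},\qquad x\le\bar x .
$$
*Then $\mathbb E[\psi(X)]=\bar x$. Moreover, let $d>0$ and let $f:\mathbb R\to\mathbb R$ be convex, non-decreasing and zero on $(-\infty,0]$. Whenever $\psi(x)<\infty$,*
$$
f(x-d)\le\frac{\psi(x)}{4d}\,\mathbb E[f(X)]. \tag{3.1}
$$

**Proof.** By Tonelli's theorem, $\mathbb E[\psi(X)]=\int_0^{\bar x}P(X>v)/P(X>v)\,dv=\bar x$. For $0\le u<x$,
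$$
4d\,(x-u-d)^+\le (x-u)^2\le\int_u^xP(X>v)\,dv\int_u^x\frac{dv}{P(X>v)}\le \mathbb E[(X-u)^+]\,\psi(x).
$$
For $u\ge x$ the leftmost term is zero. This proves (3.1) for $f(x)=(x-u)^+$ with $u\ge0$. A general $f$ equals $\int_{[0,\infty)}(x-u)^+\nu(du)$ for a non-negative measure $\nu$, and integrating against $\nu$ gives (3.1). ■

The normalization $l(-1)=-1$ is used in [5] as a computational convenience. The next theorem shows that, with the right normalization point, the upper envelope of $L$ is a good surrogate.

**Theorem 3.1 (Universal worst-case loss function)** *Let $L$ be an ambiguity set, $R>0$, and*
$$
\hat l(x):=\sup_{l\in L}\frac{l(x)}{|l(-R/4)|}. \tag{3.2}
$$
*Then $\hat l\in\bar{\mathcal L}$, $\mathrm{SR}_L(X)\le\mathrm{SR}_{\hat l}(X)$ for every bounded $X$, and*
$$
\mathrm{SR}_{\hat l}(X)\le \mathrm{SR}_L(X)+R/4\qquad\text{for all }X\in\mathcal X_R .
$$

**Proof.** Put $d:=R/4$ and scale each $l\in L$ so that $l(-d)=-1$. The supremum $\hat l$ of these functions belongs to $\bar{\mathcal L}$. Since it dominates each of them, $\mathrm{SR}_{\hat l}\ge\mathrm{SR}_L$.

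Let $X\in\mathcal X_R$. After adding a constant we may assume $\mathrm{SR}_L(X)=0$. Set
$$
a:=-\operatorname{essinf}X,\qquad \bar x:=\operatorname{esssup}X,\qquad p:=P(X\le0).
$$
Then $a,\bar x\ge0$ and $a+\bar x\le4d$. If $\bar x=0$, the claim follows from (2.1), so assume $\bar x>0$.

Fix $l\in L$. Monotonicity and convexity give $l\ge-\max\{1,a/d\}$ on $[-a,0]$. Since $\mathbb E[l(X)]\le0$, the function $f(x):=l(x^+)$ satisfies
$$
\mathbb E[f(X)]\le p\max\{1,a/d\}.
$$
For $x\le0$ we have $l(x-d)\le-1$. For $x>0$ we have $l(x-d)\le f(x-d)$, to which (3.1) applies. The resulting bounds do not depend on $l$, so almost surely
$$
\hat l(X-d)\le\frac{p\max\{1,a/d\}}{4d}\,\psi(X)-\mathbf 1_{\{X\le0\}} .
$$
Taking expectations,
$$
\mathbb E[\hat l(X-d)]\le p\left(\max\Big\{\frac{\bar x}{4d},\frac{a\bar x}{4d^2}\Big\}-1\right)\le0,
$$
because $\bar x\le4d$ and $a\bar x\le(a+\bar x)^2/4\le4d^2$. Thus $\mathrm{SR}_{\hat l}(X)\le d$. ■

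**Remark 3.1** Answers about bounded lotteries do not limit the growth of $l$ beyond the losses they involve, which is why $\hat l$ may be infinite. Suppose that $L$ also obeys the tail bound of [5, Proposition 3.3]. This bound has the form $l(x)\le\varphi(x)|l(-1)|$ for $x\ge0$, with $\varphi$ finite. Since $|l(-1)|\le\max\{1,4/R\}\,|l(-R/4)|$, the function $\hat l$ is then finite and belongs to $\mathcal L$. In that case $\mathrm{SR}_{\hat l}$ is elicited by the score $(t,x)\mapsto\int_0^{x-t}\hat l(s)\,ds$.

Lemma 3.1 also limits what randomization can gain. We use the following known fact: law-invariant convex risk measures on bounded random variables are monotone in the increasing convex order $\le_{icx}$ [10, Section 4.5], [11]. Here $Y\le_{icx}X$ means $\mathbb E[(Y-u)^+]\le\mathbb E[(X-u)^+]$ for all $u\in\mathbb R$.

**Corollary 3.1** *Let the law of $X$ be a convex combination of the laws of $Y_1,\dots,Y_m$, all supported in $[0,R]$. Then $Y_i-R/4\le_{icx}X$ for some $i$. For this $i$, every law-invariant convex risk measure satisfies $\rho(Y_i)\le\rho(X)+R/4$.*

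**Proof.** We may assume that all weights are positive. Put $d=R/4$ and suppose that for each $i$ there is $u_i$ with
$$
\mathbb E[(Y_i-d-u_i)^+]>\mathbb E[(X-u_i)^+].
$$
If $u_i<0$, then $\mathbb E[(Y_i-d)^+]\ge\mathbb E[(Y_i-d-u_i)^+]+u_i>\mathbb E[X]$. So we may take $u_i\ge0$.

The left-hand side is positive and $Y_i\le\bar x:=\operatorname{esssup}X$, hence $u_i<\bar x$ and $\mathbb E[(X-u_i)^+]>0$. Applying (3.1) with $f(x)=(x-u_i)^+$ gives $\mathbb E[\psi(Y_i)]>4d=R$ for every $i$. Averaging gives $\bar x>R$, a contradiction. ■

## 4 Lower bounds from certainty equivalent information

We construct ambiguity sets for which many lotteries are risky while suitable mixtures of them are acceptable.

Fix integers $k\ge1$ and $b\ge2$, a number $\tau>0$, and $n:=kb$. Split $\{1,\dots,n\}$ into consecutive groups $B_1,\dots,B_k$ of size $b$. A *transversal* is a set $T=\{j_1,\dots,j_k\}$ with $j_i\in B_i$.

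For small $\theta>0$ and $y\in[0,2k]^n$, define the lottery $X_y$ by
$$
P(X_y=j)=y_j\theta^j\quad(j=1,\dots,n),\qquad P(X_y=-\tau)=1-\sum_jy_j\theta^j .
$$
Its law is affine in $y$, and $X_y\in\mathcal X_{n+\tau}$. Let $W_i:=X_{k\mathbf 1_{B_i}}$, which has $b+1$ outcomes, and let
$$
L_\theta:=\{l\in\mathcal L:\ \mathbb E[l(W_i)]=0,\ i=1,\dots,k\}.
$$

**Lemma 4.1** *Let $q\in[1/2,1)$ and $0<d<1-q$. For all sufficiently small $\theta$, the set $L_\theta$ is non-empty and the following assertions hold.*

*(i) $\mathrm{SR}_{L_\theta}(X_y)\le0$ whenever $\sum_{i=1}^k\max_{j\in B_i}y_j\le k$.*

*(ii) For each transversal $T$, the lottery $Y_T:=X_{\mathbf 1_T/q}$ satisfies $\mathrm{SR}_{L_\theta}(Y_T)>d$.*

**Proof.** Part (i). For every $l\in\mathcal L$,
$$
\mathbb E[l(X_y)]=l(-\tau)+\sum_jy_j\theta^j\big(l(j)-l(-\tau)\big).
$$
For $l\in L_\theta$, the $i$-th answer says that $\sum_{j\in B_i}\theta^j(l(j)-l(-\tau))=|l(-\tau)|/k$. All terms of this sum are positive, so
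$$
\mathbb E[l(X_y)]\le|l(-\tau)|\Big(\frac1k\sum_i\max_{j\in B_i}y_j-1\Big)\le0.
$$

Part (ii). For $T=\{j_1,\dots,j_k\}$ consider
$$
l_T(x):=\max\{x/\tau,-1\}+\sum_{i=1}^kc_i\,\theta^{-j_i}(x-j_i+1)^+ .
$$
As $\theta\to0$ we have $\mathbb E[\max\{W_m/\tau,-1\}]=-1+O(\theta)$ and
$$
\theta^{-j_i}\,\mathbb E[(W_m-j_i+1)^+]=k\sum_{j\in B_m,\ j\ge j_i}\theta^{\,j-j_i}(j-j_i+1)=k\,\mathbf 1_{\{m=i\}}+O(\theta).
$$
The linear system $\mathbb E[l_T(W_m)]=0$, $m=1,\dots,k$, therefore has a solution $c_i=1/k+O(\theta)$. For small $\theta$ this solution is positive, so $l_T\in L_\theta$. Moreover,
$$
\mathbb E[l_T(Y_T-d)]\ge-1+\frac{1-d}{q}\sum_ic_i\ \longrightarrow\ \frac{1-d}q-1>0 .
$$
There are finitely many transversals, so any sufficiently small $\theta$ works for all of them. ■

**Theorem 4.1 (Lower bounds)** *Let $k,M\ge1$ and $b\ge2$ be integers and $\gamma>0$. Assume either*

*(a) $M<b^k$ and $\gamma<1/(2k^2b)$, or*

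*(b) $b\ge16$, $M\le b^{k/4}$ and $\gamma<1/(2kb)$.*

*Then for every $R>0$ there is an ambiguity set $L$, given by $k$ exact answers on lotteries with $b+1$ outcomes, with the following property. If $\rho$ is the maximum of $M$ mixture quasi-concave functionals, then there are $X,Y\in\mathcal X_R$ with*
$$
\rho(Y)\le\rho(X)\qquad\text{and}\qquad \mathrm{SR}_L(Y)>\mathrm{SR}_L(X)+\gamma R . \tag{4.1}
$$
*In particular, $D_R(\rho,L)>\gamma R$.*

**Proof.** Put $q:=1-1/(2k)$ in case (a) and $q:=1/2$ in case (b). Then $\gamma<(1-q)/n$, so we can choose $d<1-q$ and $\tau>0$ with $d>\gamma(n+\tau)$. By a change of unit we may assume $R=n+\tau$. Let $L=L_\theta$ be as in Lemma 4.1.

Write $\rho=\max_{m\le M}\rho_m$. Assign to each transversal $T$ a colour $m$ such that $\rho(Y_T)=\rho_m(Y_T)$. We claim that some probability distribution $\pi$ on transversals of a single colour satisfies
$$
\frac1k\sum_{i=1}^kq_i\le q,\qquad\text{where } q_i:=\max_{j\in B_i}\pi(\{T:j\in T\}). \tag{4.2}
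$$

In case (a), two distinct transversals have the same colour. The uniform distribution on them has $q_i=1/2$ for some $i$, which gives (4.2).

In case (b), some colour contains at least $b^{3k/4}$ transversals. Let $\pi$ be uniform on them. Under $\pi$, the entropy of $j_i$ is at most $\log2+(1-q_i)\log b$, as one sees by first revealing whether $j_i$ takes its most likely value. Subadditivity of entropy and $\log 2\le\frac14\log b$ yield
$$
\frac{3k}4\log b\le\sum_{i=1}^k\Big(\frac54-q_i\Big)\log b,
$$
which is (4.2).

Let $X$ be the $\pi$-mixture of the lotteries $Y_T$. Then $X$ has the law of $X_y$ with $y_j=\pi(\{T:j\in T\})/q$. By (4.2) and Lemma 4.1(i), $\mathrm{SR}_L(X)\le0$.

If $m$ is the common colour, then for some $T$ in the support of $\pi$,
$$
\rho(X)\ge\rho_m(X)\ge\rho_m(Y_T)=\rho(Y_T).
$$
By Lemma 4.1(ii), $Y:=Y_T$ satisfies (4.1). ■

Case (a) with $k=M=1$ and $b=2$ allows every $\gamma<1/4$. Together with Theorem 3.1, this settles the case of one loss function.

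**Corollary 4.1** *$\mathcal E_K(1)=1/4$ for every $K\in\{1,2,\dots,\infty\}$.*

The extremal example is small. The decision maker declares that losing $1$ with probability $\theta$, losing $2$ with probability $\theta^2$, and otherwise gaining $\tau$ is worth exactly zero. This lottery is a fair coin toss between two others. One loses $1$ with probability $2\theta$, the other loses $2$ with probability $2\theta^2$, and both otherwise gain $\tau$. Each has PRSR at least $1/2-o(1)$ as $\theta\to0$, while the range is $2+\tau$. In view of Corollary 3.1, one answer already makes PRSR reward randomization as much as any law-invariant convex risk measure can.

**Remark 4.1** The proof uses only that $L$ lies between the finite set $\{l_T\}$ and $L_\theta$. The bounds therefore persist when any tail bound satisfied by the functions $l_T$ is added to the answers.

We now show that $\hat l$ has to depend on $R$. By (2.1), any two shortfall risks of $X$ differ by at most the range of $X$. A conservative loss function that must serve two scales may do no better than this trivial bound. The proof crosses the outcomes of two lotteries, as does the counterexample in [5, Appendix A.5].

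**Proposition 4.1 (No scale-free bound)** *For every $\gamma<1$ there is an ambiguity set $L$, given by exact answers on two binary lotteries $V_1,V_2$, with the following property. If $\tilde l\in\bar{\mathcal L}$ and $\mathrm{SR}_{\tilde l}\ge\mathrm{SR}_L$ on all bounded losses, then for some $i\in\{1,2\}$*
$$
\mathrm{SR}_{\tilde l}(V_i)-\mathrm{SR}_L(V_i)>\gamma\,(\operatorname{esssup}V_i-\operatorname{essinf}V_i).
$$

**Proof.** Choose $d\in(0,1)$ and $\tau>0$ with $d\ge\gamma(1+\tau)$, and let $\Lambda>1$ be large. Let $V_1$ take the values $1$ and $-\tau$ at odds $\tau:1$. Let $V_2$ take the values $\Lambda$ and $-\tau\Lambda$ at odds $\tau:\Lambda$. The set
$$
L:=\{l\in\mathcal L:\mathbb E[l(V_1)]=\mathbb E[l(V_2)]=0\}
$$
contains $l_1(x):=\max\{x,-\tau\}$ and $l_2(x):=x+\Lambda(x-1)^+$. Also $\mathrm{SR}_L(V_1)=\mathrm{SR}_L(V_2)=0$.

Suppose that $\mathrm{SR}_{\tilde l}(V_1)\le d$ and $\mathrm{SR}_{\tilde l}(V_2)\le d\Lambda$. With $x:=1-d$ and $g:=\tau+d$, this means
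$$
\tau\,\tilde l(x)\le|\tilde l(-g)|,\qquad \tau\,\tilde l(\Lambda x)\le\Lambda\,|\tilde l(-\Lambda g)|. \tag{4.3}
$$
In particular, these four values of $\tilde l$ are finite and non-zero.

Every binary lottery with $\mathbb E[\tilde l(\cdot)]=0$ has $\mathrm{SR}_L\le0$, so it is acceptable under $l_1$ and $l_2$. Applying this to the outcome pairs $(x,-\Lambda g)$ and $(\Lambda x,-g)$ gives
$$
\frac{\tilde l(x)}{|\tilde l(-\Lambda g)|}\ge\frac{l_1(x)}{|l_1(-\Lambda g)|}=\frac x\tau,\qquad
\frac{\tilde l(\Lambda x)}{|\tilde l(-g)|}\ge\frac{l_2(\Lambda x)}{|l_2(-g)|}\ge\frac{\Lambda(\Lambda x-1)}{g}.
$$
By (4.3), the product of the left-hand sides is at most $\Lambda/\tau^2$. Hence $x(\Lambda x-1)\le g/\tau$, which is false for large $\Lambda$. ■

## 5 Approximation by finitely many loss functions

We now prove upper bounds that match Theorem 4.1(b) up to constants, including constants in the exponent. An ambiguity set need not be totally bounded under any normalization at a fixed point, and slopes may differ by arbitrarily large factors. Uniform entropy bounds for convex functions, such as Bronshtein's [3], therefore do not apply directly. We borrow his idea of an adaptive partition and combine it with two lemmas proved in Appendix A.

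**Lemma 5.1** *Let $V\subset\mathbb R^s_+$ be non-empty, bounded and convex, and let $\delta_1,\dots,\delta_s\in(0,1/2]$. There is a set $\tilde V\subseteq V$ of at most $\prod_j(28/\delta_j)$ points such that each $v\in V$ has some $\tilde v\in\tilde V$ with $\tilde v_j\ge(1-\delta_j)v_j$ for all $j$.*

The set $\tilde V$ is an approximate Pareto set in the sense of [14]. Convexity makes its size independent of the ranges of the coordinates.

**Lemma 5.2** *Let $L$ be a $K$-answer set. Then $\mathrm{SR}_L$ is the supremum of $\mathrm{SR}_l$ over the piecewise linear $l\in L$ with at most $2K+2$ kinks.*

**Proposition 5.1** *Let $L$ be an ambiguity set, $R>0$ and $n\ge1$ an integer. Put $r_0:=2n$, or $r_0:=\min\{2n,9K\}$ if $L$ is a $K$-answer set. There is a maximum $\rho$ of at most $(16n/r_0)^{5r_0}$ shortfall risks with loss functions in $\bar{\mathcal L}$ such that*
$$
\mathrm{SR}_L-6R/n\le\rho\le\mathrm{SR}_L\qquad\text{on }\mathcal X_R .
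$$

**Proof.** Take $R=n$ and let $H$ be the convex hull of $\{1+l/|l(-n)|:l\in L\}$. Each $h\in H$ satisfies
$$
h(-n)=0,\qquad h(0)=1,\qquad h-1\in\mathcal L,\qquad \mathrm{SR}_{h-1}\le\mathrm{SR}_L .
$$
Let $H_0:=H$ in general. For a $K$-answer set, let $H_0$ consist of the piecewise linear members of $H$ with at most $2K+2$ kinks. In both cases $\mathrm{SR}_L=\sup_{h\in H_0}\mathrm{SR}_{h-1}$, in the second case by Lemma 5.2.

**Step 1: a cap.** Let $\beta$ be the largest integer in $[0,n]$ with $\sup_{h\in H}h(\beta)<\infty$. Define $l_0(x):=x$ for $x\le\beta+1$ and $l_0(x):=\infty$ otherwise. Then
$$
\mathrm{SR}_{l_0}(X)=\max\{\mathbb E[X],\ \operatorname{esssup}X-\beta-1\}.
$$
We claim that $\mathrm{SR}_{l_0}\le\mathrm{SR}_L$ on $\mathcal X_n$. Let $t=\mathrm{SR}_L(X)$, so that $t\ge\mathbb E[X]$ and $|X-t|\le n$. If $\beta=n$, the claim follows. If $\beta<n$, then for all $h\in H$
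$$
1\ge\mathbb E[h(X-t)]\ge h(\beta+1)\,P(X-t\ge\beta+1).
$$
Since $h(\beta+1)$ is unbounded over $H$, this probability is zero, and the claim again follows.

**Step 2: blocks.** Let $U:=\{-n+1,\dots,\beta\}$, so that $|U|\le2n$. For $h\in H$, the increments $\sigma(u):=h(u)-h(u-1)$ are non-negative and non-decreasing on $U$.

Partition $U$ into consecutive blocks from left to right. The block starting at $s$ consists of all $u\in U$ with $u\ge s$ and
$$
(u-s)\big(\sigma(u)-\sigma(s)\big)\le\sigma(s). \tag{5.1}
$$
This is an interval, since the left-hand side is non-decreasing in $u$.

Let $s_j$ be the start of block $j$, let $\Delta_j$ be its length, and let $S_j$ be the sum of $\sigma$ over it. By (5.1), $\sigma\le2\sigma(s_j)$ on block $j$. If the block is not the last one, then $\Delta_j(\sigma(s_{j+1})-\sigma(s_j))>\sigma(s_j)$. With $\delta_j:=1/(2\Delta_j^2)$ we obtain, for every block but the last,
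$$
\delta_jS_j\le\frac{\sigma(s_j)}{\Delta_j}<\sigma(s_{j+1})-\sigma(s_j). \tag{5.2}
$$

In particular, the number of blocks is at most the number of distinct values of $\sigma$. If $h$ is piecewise linear with $\kappa$ kinks, there are at most $2\kappa+1$ such values. Since $4K+5\le9K$, every $h\in H_0$ has at most $r_0$ blocks.

**Step 3: representatives.** Fix a partition of $U$ into $r\le r_0$ consecutive blocks. The map
$$
h\mapsto(\sigma(s_j),S_j)_{j\le r}
$$
is affine on $H$, and its image is a bounded convex subset of $\mathbb R_+^{2r}$. Apply Lemma 5.1 with tolerance $\delta_j$ in both coordinates of block $j$, and choose a preimage in $H$ of each selected point. By the arithmetic–geometric mean inequality, the number of these representatives is at most
$$
\prod_j(56\Delta_j^2)^2\le\prod_j(8\Delta_j)^4\le(16n/r)^{4r}.
$$

There are at most $\binom{2n}{r}\le(6n/r)^r$ partitions into $r$ blocks. Let $\rho$ be the maximum of $\mathrm{SR}_{l_0}$ and of $\mathrm{SR}_{\tilde h-1}$ over the representatives $\tilde h$ of all partitions with $r\le r_0$. Since $(16n/r)^r$ increases on $[1,2n]$, the number of terms is at most
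$$
1+\sum_{r=1}^{r_0}(3/8)^r(16n/r)^{5r}\le(16n/r_0)^{5r_0}.
$$
By construction and Step 1, $\rho\le\mathrm{SR}_L$ on $\mathcal X_n$.

**Step 4: the error.** Let $h\in H_0$. For its own partition from Step 2 there is a representative $\tilde h$ whose increments and block sums satisfy
$$
\tilde\sigma(s_j)\ge(1-\delta_j)\sigma(s_j),\qquad \tilde S_j\ge(1-\delta_j)S_j\qquad\text{for all }j.
$$
Let $u$ lie in block $j$. We use $h(-n)=\tilde h(-n)=0$, the monotonicity of $\sigma$ and $\tilde\sigma$, and then (5.1) and (5.2):
$$
\begin{aligned}
h(u)-\tilde h(u)&\le\sum_{i<j}\delta_iS_i+\sum_{v=s_j}^u\big(\sigma(v)-\sigma(s_j)\big)+\Delta_j\delta_j\sigma(s_j)\\
&\le\sigma(s_j)+\sigma(s_j)+\tfrac12\sigma(s_j)\ \le\ 5\tilde\sigma(s_j).
\end{aligned}
$$
Convexity of $\tilde h$ now gives $h(u)\le\tilde h(u+5)$ for all $u\in U$. Consequently
$$
h(x-6)\le\tilde h(x)\qquad\text{for all }x\in[-n,\beta+1]. \tag{5.3}
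$$
Indeed, if $x-6\le-n$, then $h(x-6)\le0\le\tilde h(x)$. Otherwise take $u=\lceil x-6\rceil\in U$ and use monotonicity.

Finally, let $X\in\mathcal X_n$ and $t=\rho(X)$. Since $\mathrm{SR}_{l_0}(X)\le t\le\operatorname{esssup}X$, we have $X-t\in[-n,\beta+1]$ almost surely. By (5.3),
$$
\mathbb E[h(X-t-6)]\le\mathbb E[\tilde h(X-t)]\le1.
$$
This holds for every $h\in H_0$, so $\mathrm{SR}_L(X)\le t+6$. ■

We can now combine the upper and lower bounds.

**Theorem 5.1 (Rate of approximation)** *Let $M\ge1$, $K\in\{1,2,\dots,\infty\}$ and $k:=\min\{K,\lfloor\log_22M\rfloor\}$. Then*
$$
\frac{M^{-4/k}}{32\,k}\le\mathcal E_K(M)\le\frac{3660\,M^{-1/(45k)}}{k}. \tag{5.4}
$$
*Moreover,*
$$
\frac1{512\log_22M}\le\mathcal E_\infty(M)\le\frac{366}{\log_22M}. \tag{5.5}
$$

**Proof.** Apply Theorem 4.1(b) with $b=\max\{16,\lceil M^{4/k}\rceil\}\le16M^{4/k}$. This gives the lower bound in (5.4). For $K=\infty$ we have $k>\log_2M$, hence $M^{4/k}\le16$, and the lower bound in (5.5) follows.

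Put $\lambda:=\log_22M$. If $M<2^{30}$, Theorem 3.1 gives $\mathcal E_\infty(M)\le1/4\le366/\lambda$. Otherwise apply Proposition 5.1 with $n=\lfloor(\log_2M)/30\rfloor$ and $r_0=2n$. It uses at most $2^{30n}\le M$ loss functions. Since $\lambda\le61n$, we get $\mathcal E_\infty(M)\le6/n\le366/\lambda$.

Finally, put $\mu:=M^{1/(45k)}$. If $\mu<10$, then $\mathcal E_K(M)\le366/k\le3660/(k\mu)$. If $\mu\ge10$, then $k<\lfloor\lambda\rfloor$, so $k=K$. Take $n=\lfloor K\mu/2\rfloor$, which is at least $\max\{5K,K\mu/3\}$. Then $r_0=9K$, and Proposition 5.1 uses at most $(2n/K)^{45K}\le M$ loss functions. Thus $\mathcal E_K(M)\le6/n\le18/(K\mu)$. ■

**Remark 5.1** Take $b=16$ in Theorem 4.1(b). There are $K$ exact answers, each on a lottery with 17 outcomes, for which every maximum of $2^K$ shortfall risks has error larger than $R/(33K)$. The same is true of every maximum of $2^K$ spectral risk measures. Yet on finite lotteries, the linear program of [5, Proposition 4.1] evaluates this PRSR exactly and has polynomially many variables and constraints. It therefore cannot be replaced, to that accuracy, by a short list of loss functions chosen in advance.

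## 6 Conclusion

We have quantified how far preference robust shortfall risk is from ordinary shortfall risk. For losses of range at most $R$, one explicit extended-valued loss function is within $R/4$, and a single certainty equivalent can make this constant unimprovable. Reaching accuracy $\varepsilon R$ takes $\exp(\Theta(1/\varepsilon))$ loss functions in the worst case as $\varepsilon\to0$. Polynomially many in $1/\varepsilon$ suffice when the number of answers is fixed.

Some questions remain. The constants in the exponents of (5.4) do not match, and Proposition 5.1 is an existence result without an efficient algorithm. The lower bounds use rare events, so better rates may hold under a fixed tail bound. Finally, (4.1) is a choice between two decisions, and we have not determined the optimal regret over convex feasible sets.

## A Proofs of Section 5

### A.1 Proof of Lemma 5.1

We scale the coordinates by a point of maximal product, as in Lozanovskii's factorization [12].

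Let $\eta_j$ be the power of two with $\delta_j/4<\eta_j\le\delta_j/2$. For $I\subseteq\{1,\dots,s\}$ and $j\in I$, let $\Gamma_j(I)$ be the product of $1+\eta$ over the distinct values $\eta\le\eta_j$ that occur among the $\eta_i$, $i\in I$.

We prove the following for every non-empty bounded convex $V\subset\mathbb R_+^s$. There are at most $\prod_{j\in I}(7/\eta_j)$ points of $V$ such that each $v\in V$ has one of them, $\tilde v$, with
$$
\tilde v_j\ge v_j/\Gamma_j(I)\qquad\text{for all }j\in I.
$$
The lemma follows by taking $I=\{1,\dots,s\}$, because $1/\Gamma_j(I)\ge1-2\eta_j\ge1-\delta_j$ and $7/\eta_j<28/\delta_j$.

We use induction on $|I|$. If $I$ is empty, any one point will do. A coordinate that vanishes on all of $V$ can be removed from $I$, so assume there is none. Let $\eta:=\min_{j\in I}\eta_j$, let $J:=\{j\in I:\eta_j=\eta\}$, and put $r:=|J|$.

Let $v^*$ maximize $\prod_{j\in J}v_j$ over the closure of $V$. The maximum is positive by convexity, and the first-order condition gives $\sum_{j\in J}v_j/v_j^*\le r$ on $V$. Choose $v^\circ\in V$ with $v_j^\circ\ge v_j^*/2$ for $j\in J$. Partition $V$ according to the integer vector
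$$
\big(\lfloor v_j/(\eta v_j^\circ)\rfloor\big)_{j\in J}.
$$
The cells are convex. The entries of this vector are non-negative and sum to at most $2r/\eta$. Since $\eta\le1/4$, the number of cells is at most
$$
\binom{2r/\eta+r}{r}\le\big(e(2/\eta+1)\big)^r\le(7/\eta)^r.
$$

Apply the induction hypothesis to each non-empty cell with the index set $I\setminus J$. Replace each resulting point $w$ by
$$
\tilde v:=(w+\eta v^\circ)/(1+\eta)\in V.
$$
Let $v\in V$, and let $w$ be the point that serves $v$ in its cell. For $j\in J$ we have $w_j+\eta v^\circ_j\ge v_j$, hence $\tilde v_j\ge v_j/(1+\eta)=v_j/\Gamma_j(I)$. For $j\in I\setminus J$ we have $\tilde v_j\ge w_j/(1+\eta)\ge v_j/\Gamma_j(I)$. ■

### A.2 Proof of Lemma 5.2

Let $t<\mathrm{SR}_L(X)$ and choose $l\in L$ with $\mathbb E[l(X-t)]>0$. Take $A>0$ such that $X-t$ and all $W_i-w_i^\pm$ lie in $[-A,A]$. Put $g_u(x):=(x-u)^+-(-u)^+$. On $[-A,A]$ we have $l=\int g_u\,\nu(du)$ for a finite non-negative measure $\nu$ on $[-A,A]$.

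Consider the linear map
$$
\Phi(f):=\Big(\big(\mathbb E[f(W_i-w_i^\pm)]\big)_{i\le K},\ \mathbb E[f(X-t)],\ f(-A)\Big)\in\mathbb R^{2K+2}.
$$
The curve $u\mapsto\Phi(g_u)$ is continuous on a compact interval, so $\Phi(l)=\int\Phi(g_u)\,\nu(du)$ lies in its conic hull. By Carathéodory's theorem, $\Phi(l)=\Phi(\tilde l)$ for a non-negative combination $\tilde l$ of at most $2K+2$ of the functions $g_u$.

The function $\tilde l$ is convex and non-decreasing with $\tilde l(-A)<0=\tilde l(0)$, so $\tilde l\in\mathcal L$. It satisfies the same answers as $l$, so $\tilde l\in L$. Finally, $\mathbb E[\tilde l(X-t)]>0$, that is, $\mathrm{SR}_{\tilde l}(X)>t$. ■
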